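# A logarithmic threshold for polynomial-size refinements of distance-based Horn merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Creignou, Papini, Rümmele and Woltran introduced refinements in order to keep the result of belief merging inside a fragment of propositional logic. This paper asks whether a refinement can also keep the result short, when no new atoms may be added. We consider the Horn fragment and the operators given by any counting distance with sum or GMax aggregation. On inputs of size at most $N$ with at most $c(N)$ clauses per base, a refinement with polynomial-size results exists if and only if $c(N)=O(\log N)$. In that case it can be chosen to be fair, or to satisfy (IC5) and (IC7). Without a bound on the bases, even the drastic distance forces every refinement to produce $N^{\Omega(\log N)}$ clauses, already for bases consisting of literals and no integrity constraint. This bound is tight for the drastic distance when the bases consist of literals and the result is expressible by an acyclic Horn formula.

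## 1 Introduction

Belief merging turns the possibly conflicting beliefs of several sources into a single base that respects an integrity constraint [13]. If the sources are Horn, the result of a standard merging operator need not be. Creignou, Papini, Rümmele and Woltran [7], extending work on revision [6], repair this by *refinements*. A refinement keeps the classical result if the fragment can express it, and replaces it otherwise. They characterize all refinements and study the postulates these preserve, with particular attention to the operators $\Delta^{d,\Sigma}$ and $\Delta^{d,\mathrm{GMax}}$ for a counting distance $d$.

Their reasons for staying in a fragment are readability and fast inference. Both benefits depend on the result being short. Since the characterization leaves much freedom, one may hope that a suitable refinement always gives short results.

However, there is no freedom when the classical result is already equivalent to a Horn formula. Take the six bases
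$$\{\neg a_1,\neg a_2\},\quad \{\neg b_1,\neg b_2\},\quad \{a_1\},\quad \{\neg a_1,a_2\},\quad \{\neg a_1,\neg a_2,b_1\},\quad \{\neg a_1,\neg a_2,\neg b_1,b_2\}.$$
Merging with the drastic distance selects the interpretations that satisfy the most bases. Here these are the models of $\bigwedge_{i,j}(\neg a_i\lor\neg b_j)$. Every refinement must therefore spend a clause on each pair $(i,j)$. We determine when such products can outgrow every polynomial in the input size.

Size has been studied for other operations. Cadoli et al. [4] and, for Horn bases, Liberatore [14] prove conditional lower bounds for revision. Adaricheva et al. [1] prove exponential lower bounds for Horn contraction. Horn envelopes can be exponentially large [18], even for a disjunction of boundedly many Horn theories [8]. For merging, Haret, Rümmele and Woltran [11] give a Horn representation theorem, and Haret, Mailly and Woltran [10] study which results can be obtained from simple bases. These results do not settle our question. A refinement need not return the envelope, and drastic revision of $K$ by $\mu$ is just $K\land\mu$ or $\mu$. To our knowledge, neither the upper bounds below nor a superpolynomial lower bound for all refinements of drastic merging were known.

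The contributions are as follows, with $N$ the input size and $c$ the number of clauses per base.

- For every counting distance, with sum or GMax aggregation, a merging result that is Horn at all can be written with $4^cN^2$ Horn clauses. Hence the Min-based refinement of [7], and a new fair refinement, have polynomial size for $c=O(\log N)$.
- For each of these operators, no refinement has polynomial size if $c/\log N$ is unbounded. The essential case is the drastic distance, where we obtain $(2c/\log N)^{\Omega(\log N)}$ clauses for $\log N\le c\le N$.
- We match this last bound for bases of literals with an acyclic Horn result. We also show that, among the proper characterizable fragments, the obstruction is confined to Horn and dual Horn.

## 2 Preliminaries

**Horn Formulas.** Let $\mathcal U$ be an alphabet of $n\ge1$ atoms. An interpretation is a subset of $\mathcal U$. We write a Horn clause as $B\to h$ or $B\to\bot$, with *body* $B\subseteq\mathcal U$. In the first case it is a *rule* with *head* $h$. Horn formulas and Horn bases are regarded as sets of clauses.

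A set $\mathcal M$ of interpretations is *closed* if it is closed under binary intersection. The closed sets are exactly the model sets of Horn formulas. We write $Cl(\mathcal M)$ for the least closed superset of $\mathcal M$. For closed $\mathcal M$, let $\|\mathcal M\|$ be the least number of clauses of a Horn formula over $\mathcal U$ with model set $\mathcal M$. Logarithms are binary, and $[P]\in\{0,1\}$ is the truth value of $P$.

**Merging Operators.** An *instance* consists of an alphabet, a profile $E$, and a Horn constraint $\mu$. The profile is a non-empty multiset $\{K_1,\dots,K_k\}$ of consistent Horn bases. Input clauses are non-empty. The *size* of the instance is $n+k$ plus the number of literal occurrences in $E$ and $\mu$.

Let $d_H$ be the Hamming distance. A *counting distance* is $d=g\circ d_H$, where $g:\mathbb N\to\mathbb R_{\ge0}$ is nondecreasing and vanishes exactly at $0$. It is *drastic* if $g$ is constant on the positive integers. The distance to a base is the distance to a nearest model, so $d(\omega,K)=g(d_H(\omega,K))$.

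The operator $\Delta^{d,\Sigma}$ selects the models $\omega$ of $\mu$ that minimize $\sum_i d(\omega,K_i)$. The operator $\Delta^{d,\mathrm{GMax}}$ sorts these distances in decreasing order and minimizes lexicographically. Both satisfy the postulates (IC0)–(IC8) [12, 13]. **Throughout, $d$ is a fixed counting distance and $\Delta$ is one of these two operators.**

In both cases $\Delta_\mu(E)$ selects the models of $\mu$ that minimize
$$\mathrm{cost}(\omega)=\sum_{i=1}^k\varphi\big(d(\omega,K_i)\big)\tag{1}$$
for a strictly increasing $\varphi$. For GMax, list the values of $d$ as $v_0<v_1<\cdots$ and put $\varphi(v_j)=(k+1)^j$. The digits of the cost in base $k+1$ are then the multiplicities of the distances. For a drastic distance, (1) shows that both operators maximize the number of satisfied bases.

**Refinements.** We state Definition 5 of [7] in terms of models. Numbered items of [7] refer to its arXiv version. Let $\Delta^\star$ return Horn bases, and write $\mathcal M=\mathrm{Mod}(\Delta_\mu(E))$ and $\mathcal M^\star=\mathrm{Mod}(\Delta^\star_\mu(E))$. Then $\Delta^\star$ is a *refinement* of $\Delta$ if it satisfies:

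1. consistency: $\mathcal M^\star$ is empty exactly when $\mathcal M$ is;
2. equivalence: $\mathcal M^\star$ depends only on $\mathcal M$ and on the multiset of model sets of the bases;
3. containment: $\mathcal M^\star\subseteq Cl(\mathcal M)$;
4. invariance: if $\mathcal M$ is closed, then $\mathcal M\subseteq\mathcal M^\star$.

In particular,
$$\mathcal M^\star=\mathcal M\quad\text{whenever $\mathcal M$ is closed.}\tag{2}$$

Let $\#(\mathcal M,E)$ count the bases of $E$ that have a model in $\mathcal M$. A refinement is *fair* if $\#(\mathcal M,E)\ne1$ implies $\#(\mathcal M^\star,E)\ne1$.

Three refinements are proposed in [7]. On a non-closed $\mathcal M$, the operator $\Delta^{Cl}$ returns $Cl(\mathcal M)$, and $\Delta^{\mathrm{Min}}$ returns the first member of $\mathcal M$ in a fixed order. The operator $\Delta^{\mathrm{Min}/Cl}$ follows $\Delta^{\mathrm{Min}}$ if $\#(\mathcal M,E)=0$, and $\Delta^{Cl}$ otherwise. Every refinement of $\Delta$ satisfies (IC0)–(IC3), every fair one satisfies (IC4), and $\Delta^{\mathrm{Min}}$ satisfies (IC5) and (IC7) [7, Propositions 3, 7 and 10].

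For asymptotic statements, a refinement is chosen for each finite alphabet. These choices need not be related or computable.

**Definition 1.** For a refinement $\Delta^\star$, let $s_{\Delta^\star}(N,c)$ be the maximum of $\|\mathcal M^\star\|$ over all instances of size at most $N$ in which every base has at most $c$ clauses.

The parameter $c$ does not restrict the length of the clauses, the number of bases, or the constraint.

## 3 Compact Refinements

By (2), we first have to bound the closed results of $\Delta$ itself. We do so by viewing the cost as a polynomial in the atoms. If its optimal set is closed, then the monomials supply all the bodies needed beyond $\mu$. The statement resembles the description of all minimum cuts by implications, due to Picard and Queyranne [15]. The proof is an instance of Möbius inversion [17].

**Proposition 1.** *Let $\mu$ be a Horn formula, let $\mathcal F$ be a family of subsets of $\mathcal U$, and let*
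$$p(\omega)=\sum_{S\in\mathcal F}\alpha_S\,[S\subseteq\omega]$$
*with real coefficients. If $\mathcal M=\{\omega\models\mu: p(\omega)=0\}$ is closed, then $\|\mathcal M\|\le|\mu|+(n+1)|\mathcal F|$.*

*Proof.* Let $H$ consist of $\mu$ and all Horn clauses that hold throughout $\mathcal M$ and have their body in $\mathcal F$. Its number of clauses is within the bound, and $\mathcal M\subseteq\mathrm{Mod}(H)$.

Conversely, let $\omega\models H$ and put $\mathcal D=\{D\in\mathcal M:D\subseteq\omega\}$. Consider $S\in\mathcal F$ with $S\subseteq\omega$. Some member of $\mathcal M$ contains $S$, since otherwise $S\to\bot$ would belong to $H$. As $\mathcal M$ is closed, there is a least such member $\overline S$. For every $a\in\overline S\setminus S$ the rule $S\to a$ belongs to $H$. Hence $\overline S\in\mathcal D$.

For $C\in\mathcal D$, define
$$\gamma(C)=\sum_{S\in\mathcal F,\ S\subseteq\omega,\ \overline S=C}\alpha_S .$$
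A member $D$ of $\mathcal D$ contains such an $S$ if and only if it contains $\overline S$. Therefore
$$0=p(D)=\sum_{C\in\mathcal D,\ C\subseteq D}\gamma(C)\qquad\text{for all }D\in\mathcal D.$$
By induction on $|D|$, every $\gamma(D)$ is zero. Thus $p(\omega)=\sum_{C\in\mathcal D}\gamma(C)=0$, and $\omega\in\mathcal M$. ∎

Next we show that the distance to a base with few clauses has few monomials, however long the clauses are.

**Proposition 2.** *Let $K$ be a consistent Horn base with at most $c$ clauses. There is a family $\mathcal F_K$ of at most $4^c$ sets, including $\emptyset$, such that every real function of $d_H(\omega,K)$ is a linear combination of the functions $[S\subseteq\omega]$ with $S\in\mathcal F_K$.*

*Proof.* Let $A$ be the set of heads of $K$. Let $T_j$ be the body of the $j$-th clause with the atoms of $A$ removed. Call the sets $T_j$ and the singletons of $A$ *tests*. There are at most $2c$ tests.

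Suppose that $\omega$ and $\omega'$ contain the same tests. We claim that $d_H(\omega,K)=d_H(\omega',K)$. Let $T$ be the union of those $T_j$ that they contain. Then $T\subseteq\omega\cap\omega'$, and $\omega,\omega'$ agree on $A\cup T$. Choose a model $\nu$ of $K$ nearest to $\omega$. Let $\nu'$ agree with $\nu$ on $A\cup T$ and with $\omega'$ elsewhere. Then $d_H(\omega',\nu')\le d_H(\omega,\nu)$.

We check that $\nu'$ satisfies the $j$-th clause. If $T_j\subseteq\omega'$, all atoms of the clause lie in $A\cup T$, where $\nu'$ agrees with $\nu$. Otherwise, take $a\in T_j\setminus\omega'$. This atom is outside $A\cup T$, so it is false in $\nu'$ and the clause holds. Hence $d_H(\omega',K)\le d_H(\omega,K)$, and the claim follows by symmetry.

A function of $d_H(\omega,K)$ is thus a function of at most $2c$ test indicators, and so a multilinear polynomial in them. A product of test indicators equals $[S\subseteq\omega]$, where $S$ is the union of the tests involved. Take $\mathcal F_K$ to be the family of these unions. ∎

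**Proposition 3.** *Consider an instance of size at most $N$ with at most $c$ clauses per base. If $\mathcal M=\mathrm{Mod}(\Delta_\mu(E))$ is closed, then $\|\mathcal M\|\le4^cN^2$.*

*Proof.* If $\mu$ is inconsistent, the empty clause suffices. Otherwise let $p$ be the cost (1) minus its minimum on $\mathrm{Mod}(\mu)$. By Proposition 2, we may apply Proposition 1 with $\mathcal F=\bigcup_i\mathcal F_{K_i}$. This gives
$$\|\mathcal M\|\le|\mu|+(n+1)k\,4^c\le4^cN^2,$$
since $n+1\le N$ and $k+|\mu|\le N$. ∎

It remains to choose short replacements for non-closed results. The Min-based refinement does this, but it violates (IC4) [7, Proposition 4]. The following variant is fair.

**Definition 2.** The *pair-based* operator $\Delta^{\mathrm{Pair}}$ returns $\mathcal M$ if $\mathcal M$ is closed, and $Cl(\mathcal P)$ otherwise. If $\#(\mathcal M,E)\ge2$, then $\mathcal P$ is the first subset of $\mathcal M$, in a fixed order, with $|\mathcal P|\le2$ and $\#(\mathcal P,E)\ge2$. If $\#(\mathcal M,E)\le1$, then $\mathcal P$ consists of the first member of $\mathcal M$.

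In the first case such a subset exists: pick in $\mathcal M$ one model for each of two bases.

**Proposition 4.** *The operator $\Delta^{\mathrm{Pair}}$ is a fair refinement. Both $\Delta^{\mathrm{Pair}}$ and $\Delta^{\mathrm{Min}}$ satisfy $s_{\Delta^\star}(N,c)\le4^cN^2$.*

*Proof.* Equivalence and invariance hold by construction. Consistency and containment follow from $\emptyset\ne\mathcal P\subseteq\mathcal M$. For fairness, only non-closed $\mathcal M$ matter. If $\#(\mathcal M,E)=0$, the output is a single member of $\mathcal M$, which satisfies no base. If $\#(\mathcal M,E)\ge2$, the output contains $\mathcal P$ and so meets at least two bases.

For closed $\mathcal M$, the size bound is Proposition 3. Otherwise both operators return a set $\{u,v,u\cap v\}$, possibly with $u=v$. This set is defined by:

- a unit clause for each atom on which $u$ and $v$ agree;
- a cycle of implications through $u\setminus v$, and another through $v\setminus u$;
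- one clause $\neg a\lor\neg b$ with $a\in u\setminus v$ and $b\in v\setminus u$, if both sets are non-empty.

These are at most $n+1\le N$ clauses. ∎

## 4 Lower Bounds

Proposition 4 gives polynomial size for logarithmically many clauses per base. This section shows that no refinement extends that range. We then examine the other two refinements of [7], the optimality of our construction, and other fragments. Table 1 collects the general bounds.

| | $d$ drastic | $d$ not drastic |
|---|---|---|
| every refinement, lower bound | $(2c/\log N)^{\Omega(\log N)}$ | $2^{\Omega(c)}$ |
| $\Delta^{\mathrm{Min}}$ and $\Delta^{\mathrm{Pair}}$, upper bound | $4^cN^2$ | $4^cN^2$ |
| $\Delta^{Cl}$ and $\Delta^{\mathrm{Min}/Cl}$, lower bound | $2^{\Omega(\sqrt N)}$ | $2^{\Omega(\sqrt N)}$ |

*Table 1: Bounds on $s_{\Delta^\star}(N,c)$ for sum and GMax aggregation. The first row assumes $\log N\le c\le N$. The other rows hold for all $c\ge1$.*

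We use a standard way of counting clauses. Call $T$ a *minimal non-model* of $\mathcal M$ if $T\notin\mathcal M$ and all proper subsets of $T$ are in $\mathcal M$.

**Proposition 5.** *If a closed set $\mathcal M$ has $t$ minimal non-models, then $\|\mathcal M\|\ge t$.*

*Proof.* In any Horn formula for $\mathcal M$, a minimal non-model $T$ falsifies some clause. The body $B$ of this clause is a subset of $T$, and $B$ falsifies the clause too. Hence $B=T$, so distinct minimal non-models need distinct clauses. ∎

The familiar application has $r$ disjoint blocks of $m$ atoms each. The interpretations that miss some block form a closed set, with $m^r$ minimal non-models. We now obtain this set as the result of a vote among far fewer sources.

**Proposition 6.** *Let $d$ be drastic. For all sufficiently large $N$ and all $c$ with $\log N\le c\le N$, every refinement satisfies*
$$s_{\Delta^\star}(N,c)\ \ge\ (2c/\log N)^{\Omega(\log N)}.$$
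*In particular, $s_{\Delta^\star}(N,N)\ge N^{\Omega(\log N)}$. This holds already for $\mu=\top$ and bases consisting of literals.*

*Proof.* Let $\mathcal U$ be the union of disjoint blocks $X_1,\dots,X_r$ of $m$ atoms each, so $n=rm$. Order the atoms linearly, and write $X_I=\bigcup_{i\in I}X_i$. For each non-empty $I\subseteq\{1,\dots,r\}$, put the following bases into $E$:

- if $|I|$ is odd, the base $\{\neg x:x\in X_I\}$;
- if $|I|$ is even, the base $\{y\}\cup\{\neg x:x\in X_I,\ x<y\}$ for each $y\in X_I$.

Let $z_I(\omega)=[\omega\cap X_I=\emptyset]$. For odd $|I|$, the interpretation $\omega$ satisfies $z_I(\omega)$ of the bases associated with $I$. For even $|I|$, it satisfies the base of $y$ exactly when $y$ is its first true atom in $X_I$. So it satisfies $1-z_I(\omega)$ of these bases. There are $2^{r-1}-1$ non-empty sets of even size, and $z_\emptyset=1$. The total number of bases satisfied by $\omega$ is therefore
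$$2^{r-1}-\sum_{I\subseteq\{1,\dots,r\}}(-1)^{|I|}z_I(\omega)\ =\ 2^{r-1}-\prod_{i=1}^r\big(1-z_{\{i\}}(\omega)\big).$$
This is $2^{r-1}$ if $\omega$ misses some block, and $2^{r-1}-1$ otherwise.

Thus $\mathcal M=\mathrm{Mod}(\Delta_\top(E))$ consists of the interpretations that miss some block. It is closed under subsets, so every refinement returns it, by (2). Each choice of one atom per block is a minimal non-model. Hence $\|\mathcal M\|\ge m^r$.

There are at most $2^rn$ bases, each with at most $n$ literals, so the instance has size at most $3\cdot2^rn^2$. Given $N$ and $c$, choose
$$r=\left\lfloor\tfrac14\log N\right\rfloor,\qquad m=\left\lfloor\min(c,N^{1/3})/r\right\rfloor.$$
Each base has at most $c$ clauses, and for large $N$ the size is at most $3N^{11/12}\le N$. If $c\le N^{1/3}$, then $m\ge4c/\log N-1\ge2c/\log N$. Otherwise $m\ge N^{1/4}$ for large $N$. In both cases $m\ge(2c/\log N)^{1/4}$, which gives the bound. ∎

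**Remark 1.** The construction needs unboundedly many sources. For $k$ sources, the drastic result is a disjunction of at most $2^k$ Horn formulas, and distribution gives at most $N^{2^k}$ clauses. If the result is closed, each of these clauses can be shortened to a Horn clause that still holds in it. The drastic blow-up thus has no counterpart in revision.

For the other distances, one source suffices. This is the setting of revision, where large results are to be expected from [4, 14]. We give a direct example that covers every non-drastic distance.

**Proposition 7.** *Let $d$ be a counting distance that is not drastic. For all sufficiently large $c$ and all $N\ge c$, every refinement satisfies $s_{\Delta^\star}(N,c)\ge2^{\Omega(c)}$.*

*Proof.* Fix $j\ge1$ with $g(j)<g(j+1)$. Take atoms $x_i,y_i,z_i$ for $1\le i\le r$, and a set $W$ of $j-1$ further atoms. Let $E=\{K\}$, where
$$K=\{\neg z_1\lor\dots\lor\neg z_r\}\cup\{x_i\to z_i,\ y_i\to z_i:1\le i\le r\}\cup\{\neg w:w\in W\}.$$
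Let $\mu$ be the conjunction of all $z_i$ and all atoms of $W$.

To turn a model $\omega$ of $\mu$ into a model of $K$, one must make all of $W$ false and, for some $i$, make $z_i,x_i,y_i$ false. These changes also suffice. So $d_H(\omega,K)\ge j$, with equality exactly when $\omega$ misses some block $\{x_i,y_i\}$. As $g(j)<g(j+1)$, these interpretations form $\mathcal M=\mathrm{Mod}(\Delta_\mu(E))$. This set is closed, so every refinement returns it.

Substituting true for the atoms of $\mu$ does not increase the number of clauses of a Horn formula. Proposition 5 then gives $\|\mathcal M\|\ge2^r$. The instance has size $9r+3j-2$, and $K$ has $2r+j$ clauses. Take $r=\lfloor(c-3j)/9\rfloor$. ∎

We can now state the main result.

**Theorem 8.** *Let $d$ be any counting distance, let $\Delta\in\{\Delta^{d,\Sigma},\Delta^{d,\mathrm{GMax}}\}$, and let $c(N)$ be any positive integer function. The following are equivalent.*

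1. *For some Horn refinement $\Delta^\star$ of $\Delta$, the function $s_{\Delta^\star}(N,c(N))$ is polynomially bounded.*
2. *This function is polynomially bounded for both $\Delta^{\mathrm{Min}}$ and $\Delta^{\mathrm{Pair}}$.*
3. *$c(N)=O(\log N)$.*

*Proof.* Proposition 4 shows that 3 implies 2, and 2 trivially implies 1. Suppose that 3 fails, and put $c'=\min(c(N),N)$. Then $\lambda=c'/\log N$ tends to infinity along some sequence of values of $N$. Along this sequence, every refinement has $s_{\Delta^\star}(N,c')\ge N^{\Omega(\log(2\lambda))}$ if $d$ is drastic, by Proposition 6. Otherwise it has $s_{\Delta^\star}(N,c')\ge N^{\Omega(\lambda)}$, by Proposition 7. Since $s_{\Delta^\star}$ is nondecreasing in $c$, statement 1 fails. ∎

Below the threshold, the choice of refinement matters. The two refinements for which [7] obtains positive results on (IC4) are large even on the shortest bases.

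**Proposition 9.** *For every counting distance, $\Delta^{Cl}$ and $\Delta^{\mathrm{Min}/Cl}$ satisfy $s_{\Delta^\star}(N,1)\ge2^{\Omega(\sqrt N)}$.*

*Proof.* Let $r\ge2$ and $E=\{\{z_1\},\dots,\{z_r\}\}$. Let $\mu$ consist of $\neg z_i\lor\neg x_i$ and $\neg z_i\lor\neg y_i$ for all $i$, and $\neg z_i\lor\neg z_j$ for all $i<j$. The size is $O(r^2)$. The set $\mathcal M$ consists of the models of $\mu$ with exactly one true $z_i$. As $\#(\mathcal M,E)=r$, both refinements return $Cl(\mathcal M)$.

Let $\omega$ contain no $z_i$. If $\omega$ is an intersection of members of $\mathcal M$, two of them contain different $z$-atoms, so $\omega$ misses at least two blocks $\{x_i,y_i\}$. Conversely, if it misses blocks $i\ne j$, it is the intersection of the members $\omega\cup\{z_i\}$ and $\omega\cup\{z_j\}$. Each choice of one atom from each of the blocks $2,\dots,r$ is thus a minimal non-model of $Cl(\mathcal M)$. Proposition 5 gives $2^{r-1}$ clauses. ∎

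For non-drastic distances and $\log N\le c\le N$, Propositions 4 and 7 show that the best refinements have size $2^{\Theta(c)}$. One may ask whether the instances of Proposition 6 could be improved to give exponential growth as well. We rule this out for a class that contains them.

A Horn formula is *acyclic* if the atoms can be ordered so that the head of each rule comes after all atoms of its body. The results in Proposition 6 are acyclic, since they need no rules. The first step of the next proof uses familiar properties of irredundant acyclic formulas [9]. The counting step is related to the fact that a shifted sparse polynomial has a monomial of logarithmic support (see [2]), and to quasi-polynomial bounds for monotone functions written as sums of products of literals [5].

**Proposition 10.** *Let $d$ be drastic, let each of the $k$ bases consist of at most $c$ literals, and let $\mu$ be any Horn formula. If $\mathcal M=\mathrm{Mod}(\Delta_\mu(E))$ is the model set of an acyclic Horn formula, then*
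$$\|\mathcal M\|\le(n+1)\Big(|\mu|+(k+1)^2\sum_{0\le j\le\log(k+1)}\binom cj\Big).$$
*For instances of size at most $N$, with $\log N\le c\le N$, this is $(2c/\log N)^{O(\log N)}$.*

*Proof.* We may assume that $\mu$ is consistent. Take an acyclic Horn formula $H$ for $\mathcal M$ from which no clause and no body atom can be deleted without changing the models. One exists because such deletions preserve acyclicity. Each body occurs in at most $n+1$ clauses, so it suffices to count bodies.

Fix a clause $C$ of $H$ with body $Q$. Let $\omega$ be the least superset of $Q$ that satisfies all rules of $H\setminus\{C\}$. We claim that
$$\omega\notin\mathcal M,\qquad\text{and}\qquad\omega\setminus F\in\mathcal M\ \text{ for all }\emptyset\ne F\subseteq Q.\tag{3}$$

As $C$ cannot be deleted, some model of $H\setminus\{C\}$ falsifies $C$. This model contains $\omega$. Hence $\omega$ falsifies $C$ and satisfies all other clauses of $H$.

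Suppose that a rule $B\to a$ of $H\setminus\{C\}$ had $B\subseteq\omega$ and $a\in Q$. By acyclicity, the atoms of $B$ are derived from atoms of $Q$ that precede $a$. Then $a$ follows from $Q\setminus\{a\}$ by rules other than $C$, and could be deleted from the body of $C$. So there is no such rule. Removing a non-empty $F\subseteq Q$ from $\omega$ therefore keeps all other clauses true and makes $C$ true. This proves (3).

For $B\subseteq\mathcal U$, define
$$e(B)=\{a\in B:\text{some member of $\mathcal M$ contains $B\setminus\{a\}$ but not $a$}\}.$$
This map does not depend on $C$, and
$$Q\subseteq B\subseteq\omega\quad\text{implies}\quad e(B)=Q.\tag{4}$$
Indeed, for $a\in Q$ the set $\omega\setminus\{a\}$ is a witness, by (3). For $a\in B\setminus Q$, a member of $\mathcal M$ containing $B\setminus\{a\}$ contains $Q$, hence $\omega$, hence $a$. It remains to find such a set $B$ in a short list that is independent of $C$.

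First suppose that $\omega$ falsifies a clause of $\mu$, with body $B$. Then $B\subseteq\omega$. By (3), removing any $a\in Q$ makes this clause true, so $Q\subseteq B$. By (4), this case accounts for at most $|\mu|$ bodies.

Now suppose that $\omega\models\mu$. Let $K_0$ be the empty base. For $0\le i\le k$, let $\chi_i$ be the indicator function of $\mathrm{Mod}(K_i)$. Let $K_i^+$ and $K_i^-$ be the disjoint sets of atoms that occur positively and negatively in $K_i$. Let $t$ be the largest number of bases of $E$ satisfied by a model of $\mu$, and put $p=t\chi_0-\sum_{i=1}^k\chi_i$. Then $p$ vanishes on $\mathcal M$, whereas $p(\omega)\ne0$.

For $G\subseteq Q$, write
$$\partial_Gf=\sum_{F\subseteq G}(-1)^{|F|}f(\omega\setminus F).$$
By (3), $\partial_Gp=p(\omega)\ne0$. Hence $\partial_G\chi_i\ne0$ for some $i$, in which case we say that $i$ *serves* $G$. This has two consequences.

- Every atom of $G$ occurs in $K_i$. Otherwise the summands would cancel in pairs.
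- Some $\omega\setminus F$ with $F\subseteq G$ satisfies $K_i$. Thus $K_i^+\subseteq\omega$ and $K_i^-\cap Q\subseteq G$.

Together they give $G\setminus K_i^+=K_i^-\cap Q$. So $i$ serves at most $2^{|Q\cap K_i^+|}$ sets. All $2^{|Q|}$ subsets of $Q$ are served, so some $i$ serves at least $2^{|Q|}/(k+1)$ of them. For this $i$ we have $K_i^+\subseteq\omega$, and the set $Y=Q\setminus K_i^+$ has at most $\log(k+1)$ elements.

Moreover, some index $i'$ serves $Q$ itself, so all atoms of $Y$ occur in $K_{i'}$. By (4), $Q=e(K_i^+\cup Y)$. Counting the choices of $i$, $i'$ and $Y$ proves the first bound.

For the second, note that $k+1\le N$, so the binomial sum is at most $(3c/\log N)^{\log N}$. Polynomial factors are absorbed because $(2c/\log N)^{\log N}\ge N$. ∎

**Remark 2.** On bases of literals, the drastic operator behaves worse than $\Delta^{d_H,\Sigma}$. The sum of Hamming distances is then a polynomial of degree at most one. By Proposition 1, its closed results need at most $|\mu|+(n+1)^2$ clauses, whatever the length of the bases.

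Finally we turn to the other *characterizable* fragments of [7]. The model sets of such a fragment are the sets closed under the coordinatewise application of a symmetric Boolean function $\beta$ with $\beta(x,\dots,x)=x$. Arity one gives full propositional logic. For larger arity, conjunction gives Horn and disjunction gives dual Horn. All our results transfer to dual Horn by negating every atom, which preserves counting distances. In the remaining cases, classical results give short normal forms.

**Proposition 11.** *Let $\beta$ be as above, of arity at least two, and neither a conjunction nor a disjunction. There is a constant $w$ such that every $\beta$-closed set is defined by $O(n^w)$ clauses of length at most $w$, or by at most $n+1$ parity equations.*

*Proof.* A $\beta$-closed set is closed under every function of the clone generated by $\beta$. By Post's classification [16], a clone of idempotent Boolean functions has one of the following properties:

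- each member is bounded above by one of its arguments;
- each member is bounded below by one of its arguments;
- it contains $x\oplus y\oplus z$;
- it contains a near-unanimity function, that is, a function of arity $w+1\ge3$ that returns $x$ whenever at least $w$ arguments equal $x$.

In the first case, symmetry bounds $\beta$ by all its arguments, so $\beta$ is a conjunction. Dually, the second case makes $\beta$ a disjunction. In the third case, every non-empty $\beta$-closed set is an affine subspace. In the fourth, every $\beta$-closed set is determined by its projections to at most $w$ coordinates [3], and one clause for each excluded partial assignment defines it. ∎

In these fragments, which include Krom and affine, every result of every refinement has a polynomial-size normal form.

## 5 Conclusion

We have determined when the refinement approach of [7] can give Horn results of polynomial size, in terms of the number of clauses per base. For every counting distance, with sum or GMax aggregation, the threshold is logarithmic in the input size. Below it, polynomial size is compatible with (IC0)–(IC4), and also with (IC0)–(IC3), (IC5) and (IC7). Above it, polynomial size is impossible for any operator that returns the classical result whenever that result is Horn.

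Our bounds concern Horn formulas over the given alphabet, as the definition of a refinement requires. The upper bounds do not assert polynomial running time, and the lower bounds do not concern encodings with auxiliary atoms.

The growth rate above the threshold is $2^{\Theta(c)}$ for every non-drastic distance. For the drastic distance, we have shown it to be $(2c/\log N)^{\Theta(\log N)}$ only for bases of literals with acyclic results. Whether a quasi-polynomial upper bound holds for all Horn instances of drastic merging remains open.

## References

[1] K. Adaricheva, R. H. Sloan, B. Szörényi and G. Turán. Horn belief contraction: remainders, envelopes and complexity. *KR*, 2012.

[2] M. Agrawal, C. Saha and N. Saxena. Quasi-polynomial hitting-set for set-depth-Δ formulas. *STOC*, 2013.

[3] K. A. Baker and A. F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift* 143, 1975.

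[4] M. Cadoli, F. M. Donini, P. Liberatore and M. Schaerf. The size of a revised knowledge base. *Artificial Intelligence* 115, 1999.

[5] A. Chattopadhyay, Y. Dahiya and S. Lovett. Exact versus approximate representations of Boolean functions in the De Morgan basis. Preprint, 2025.

[6] N. Creignou, O. Papini, R. Pichler and S. Woltran. Belief revision within fragments of propositional logic. *Journal of Computer and System Sciences* 80, 2014.

[7] N. Creignou, O. Papini, S. Rümmele and S. Woltran. Belief merging within fragments of propositional logic. arXiv:1404.6445, 2014. Journal version: *ACM Transactions on Computational Logic* 17(3), 2016.

[8] T. Eiter, T. Ibaraki and K. Makino. Disjunctions of Horn theories and their cores. *SIAM Journal on Computing* 31, 2001.

[9] P. L. Hammer and A. Kogan. Quasi-acyclic propositional Horn knowledge bases: optimal compression. *IEEE Transactions on Knowledge and Data Engineering* 7, 1995.

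[10] A. Haret, J.-G. Mailly and S. Woltran. Distributing knowledge into simple bases. *IJCAI*, 2016.

[11] A. Haret, S. Rümmele and S. Woltran. Merging in the Horn fragment. *ACM Transactions on Computational Logic* 18(1), 2017.

[12] S. Konieczny, J. Lang and P. Marquis. DA² merging operators. *Artificial Intelligence* 157, 2004.

[13] S. Konieczny and R. Pino Pérez. Merging information under constraints: a logical framework. *Journal of Logic and Computation* 12, 2002.

[14] P. Liberatore. Compilability and compact representations of revision of Horn knowledge bases. *ACM Transactions on Computational Logic* 1(1), 2000.

[15] J.-C. Picard and M. Queyranne. On the structure of all minimum cuts in a network and applications. *Mathematical Programming Study* 13, 1980.

[16] E. L. Post. *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press, 1941.

[17] G.-C. Rota. On the foundations of combinatorial theory I: Theory of Möbius functions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 2, 1964.

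[18] B. Selman and H. Kautz. Knowledge compilation and theory approximation. *Journal of the ACM* 43, 1996.
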